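# Averaging weakly separated mixtures: minimax rates for principal causal effects with covariates and many sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based principal stratification recovers causal effects from the component means of a mixture. For one two-component Gaussian mixture with known, unequal proportions, weak separation limits the rate to $n^{-1/6}$. In applications there is a different mixture at each site or covariate value, and the estimand averages over them. We find the minimax rate for this average. We study one-sided noncompliance without the exclusion restriction, with Gaussian errors of common variance and an unknown principal score that avoids 0 and 1 and does not concentrate near $1/2$. With $d$ covariates and smoothness $\beta$ in $L^p$, where $4\le p<\infty$ and $\beta p>d$, the rate for the Complier effect is
$$n^{-1/6}+(n\log^3 n)^{-\beta/(4\beta+d)}.$$
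Nonparametric adjustment is therefore free exactly when $\beta\ge d/2$. With $J$ sites of average size $N\ge(\log n)^{10}$, the rate is $n^{-1/6}+N^{-1/4}\log^{-3/4}(e+J/\sqrt N)$, whereas averaging rate-optimal site estimates leaves a worst-case bias of order $N^{-1/6}$. Our estimator never decides which component has the larger mean. If the control variance is instead an unknown $2\beta$-smooth function, the rate falls to $n^{-\beta/(6\beta+d)}$, up to a logarithm.

## 1 Introduction

Principal stratification defines causal effects within partly latent subgroups (Frangakis and Rubin, 2002). When the exclusion restriction is in doubt, these effects are often estimated by treating the subgroups as components of a Gaussian mixture (Imbens and Rubin, 1997). Feller, Greif, Ho, Miratrix and Pillai (2019) showed how fragile this is. With known, unequal proportions, the gap between two component means can be estimated only at rate $n^{-1/6}$. The MLE often piles up at zero, and otherwise it often has the wrong sign.

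Their analysis concerns a single mixture, and they leave the richer models used in practice as an open direction. Those models let the proportions and means depend on covariates, parametrically (Hirano et al., 2000; Zhang et al., 2009) or nonparametrically (Chen et al., 2024). The equal-variance version is
$$Y\mid X=x\ \sim\ \pi(x)\,\mathcal N(\mu_{\mathrm c0}(x),\sigma^2)+(1-\pi(x))\,\mathcal N(\mu_{\mathrm n0}(x),\sigma^2).\tag{1.1}$$
The reported effect depends on a weighted average of the gap $\Delta(x)=\mu_{\mathrm c0}(x)-\mu_{\mathrm n0}(x)$.

It is not clear in advance whether covariates help. They predict stratum membership, and local errors might cancel in the average. They also split the sample into small mixtures, in each of which the sign of the gap may be unrecoverable. We determine the net effect.

### 1.1 Main contributions

Theorem 2.1 gives the minimax rate, including its logarithmic factor, under the common-variance, smoothness and margin assumptions of Section 2.1. There is a phase transition at $\beta=d/2$. At or above it, the average effect is as easy to estimate as the gap in a single mixture. Below it, the rate is $(n\log^3n)^{-\beta/(4\beta+d)}$. The principal score $\pi$ may cross $1/2$, where the local mixture does not identify the sign of the gap. The lower bound holds for every admissible smooth score, so predictive covariates do not improve the worst-case rate.

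The explanation is that $N$ observations reveal $|\Delta|$ down to $N^{-1/4}$, through the second moment, but reveal its sign only down to $N^{-1/6}$, through the third. Between these scales the ratio of the third moment to the second is very noisy but nearly unbiased. Averaging removes the noise. It does not remove the bias caused by guessing signs.

Theorem 2.2 shows, up to a logarithm, how this gain disappears as the within-component variance becomes uncertain. Theorem 4.1 gives the exact rate for multi-site trials: additional sites improve the rate polynomially until $J\asymp\sqrt N$, and only logarithmically afterwards. Proposition 4.2 shows that averaging rate-optimal site estimates achieves none of this improvement.

**Paper plan.** Section 2 states the rates, Section 3 constructs the estimator, Section 4 treats multi-site trials, and Section 5 discusses limitations. The supplementary materials contain all proofs.

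**Notation.** Function norms $\|\cdot\|_p$ use Lebesgue measure. For a cube $Q$, $\langle g\rangle_Q$ is the average of $g$ over $Q$, and $\|g\|_{p,Q}=\langle|g|^p\rangle_Q^{1/p}$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The constants $c,C$ and those in $\lesssim,\asymp$ depend only on the fixed constants of the model.

### 1.2 Related literature and previous work

First, rates for a single mixture are well developed (Chen, 1995; Heinrich and Kahn, 2018; Wu and Yang, 2020; Nguyen et al., 2026). For known proportions, Manole and Ho (2020) extend Feller et al. (2019) to unequal variances, and Hundrieser et al. (2025) treat uniform weights. For mixtures of nonparametric regressions, Huang et al. (2013) give pointwise asymptotics, Kitamura and Laage (2018) study identification, and Aragam and Yang (2023) prove uniform consistency given a point of separation. We know of no earlier minimax rate for an average of component means without separation.

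Second, principal effects can be identified through principal ignorability (Jiang et al., 2022) or restrictions involving auxiliary variables (Jiang and Ding, 2021). We assume neither.

Finally, our methods draw on functional estimation. Pairing polynomial approximation with moment-matching priors is due to Lepski et al. (1999) and Cai and Low (2011). Han et al. (2020) showed that measuring smoothness in $L^p$, $p<\infty$, allows the logarithms to be matched. Chebyshev bias reduction appears in Wu and Yang (2019), series corrections of inverse Gram matrices in Robins et al. (2008), and ratios of higher moments in Geary (1942). In the first three of these papers the model is regular and the functional is not smooth. Here the functional is linear in $\Delta$, and the model is singular at different orders for magnitude and sign. The two orders produce the two terms of the rate.

## 2 Minimax rates for the average effect: Phase transition

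### 2.1 Setup

We observe $n$ independent copies of $(X,T,D,Y)$. The covariate $X\in[0,1]^d$ has density $f$. The stratum $U\in\{\mathrm c,\mathrm n\}$ distinguishes Compliers from Never Takers, and $\pi(x)=\mathbb P(U=\mathrm c\mid X=x)$. Assignment $T$ is an independent fair coin, $D=T\,1\{U=\mathrm c\}$, and $Y=Y(T)$, where
$$Y(t)\mid X=x,\ U=u\ \sim\ \mathcal N(\mu_{ut}(x),\sigma^2).$$
Strata are thus observed under treatment, and the control arm follows (1.1). The estimand is $\mathrm{ITT}_{\mathrm c}=\mathbb E[Y(1)-Y(0)\mid U=\mathrm c]$.

Fix $\kappa\in(0,1/4]$, $L\ge4$, $\beta>0$ and $p\in[4,\infty]$ with $\beta p>d$. The Nikolskii ball $\mathcal B_p^\beta$ consists of the functions bounded by $L$ whose finite difference of order $\lfloor\beta\rfloor+1$, with any step $y\in\mathbb R^d$, has $L^p$ norm at most $L|y|^\beta$ on the set where it is defined. The case $p=\infty$ is the Hölder–Zygmund ball. We assume:

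- **(A1)** $\kappa\le f\le1/\kappa$, $\ \kappa\le\pi\le1-\kappa$, and $0<\sigma^2\le L$.
- **(A2)** $\pi$ and the four functions $\mu_{ut}$ belong to $\mathcal B_p^\beta$.
- **(A3)** For all $t>0$, the set $\{|1-2\pi|\le t\}$ has volume at most $Lt$.

All of $f,\pi,\mu_{ut},\sigma$ are unknown, and no separation is assumed. Condition (A3) allows a constant score away from $1/2$, and also a score that passes through $1/2$ with bounded density.

Write
$$a=\pi(1-\pi),\qquad s=1-2\pi,\qquad m=\pi\mu_{\mathrm c0}+(1-\pi)\mu_{\mathrm n0}.$$
Since $\mu_{\mathrm c0}=m+(1-\pi)\Delta$,
$$\mathrm{ITT}_{\mathrm c}=\frac{2\mathbb E[DY]-\mathbb E[\pi(X)m(X)]-\psi}{2\mathbb E[D]},\qquad \psi=\mathbb E[a(X)\Delta(X)].\tag{2.1}$$
Only $\psi$ requires resolving the mixture.

### 2.2 Common variance setting

Let $\mathcal R_n=\inf\sup\mathbb E|\widehat{\mathrm{ITT}}_{\mathrm c}-\mathrm{ITT}_{\mathrm c}|$, with the infimum over all estimators and the supremum over (A1)–(A3). Put
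$$\varepsilon_n=n^{-1/6}+(n\log^3n)^{-\beta/(4\beta+d)}.$$

**Theorem 2.1.** *For all sufficiently large $n$, the following hold.*

*(a) (Smooth regime) If $\beta\ge d/2$, then $\mathcal R_n\asymp n^{-1/6}$.*

*(b) (Rough regime) If $\beta<d/2$ and $p<\infty$, then $\mathcal R_n\asymp(n\log^3n)^{-\beta/(4\beta+d)}$. If $\beta<d/2$ and $p=\infty$, then $\varepsilon_n/\log n\lesssim\mathcal R_n\lesssim\varepsilon_n$.*

*The upper bounds hold for all errors that, given $(X,U)$, are uniformly sub-Gaussian with mean zero, variance $\sigma^2$ and third moment zero. The lower bounds hold even if $f=1$, $\sigma=1$ and $m=0$ are known and $\pi$ is any known $C^\infty$ function satisfying (A1)–(A3), with constants then depending on $\pi$.*

The proof is in Appendices A.2 and A.3.

As a benchmark, a routine argument (Appendix A.3) shows that the curve $\Delta$ cannot be estimated in $L^1$ faster than $n^{-\beta/(6\beta+d)}$. The average is polynomially easier for every $\beta$ and $d$. With two covariates and Lipschitz means, the benchmark is $n^{-1/8}$ and the average is estimable at rate $n^{-1/6}$. The theorem also shows that Normality contributes nothing to the rate beyond three moments and light tails.

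### 2.3 Covariate-dependent variance setting

Theorem 2.1 learns $\sigma^2$ from the treatment arm, as Feller et al. do in their analysis of JOBS II. To measure the role of this assumption, let both control components have variance $\sigma_0^2(x)>0$, where
$$\sigma_0^2\in\mathcal B_p^{2\beta},\qquad\|\sigma_0^2-\sigma^2\|_\infty\le\omega.$$
The treatment arm keeps variance $\sigma^2$. Let $\mathcal R_n(\omega)$ be the minimax risk in this model.

**Theorem 2.2.** *Let $\varepsilon_n(\omega)=\varepsilon_n+\min\{\sqrt\omega,\ n^{-\beta/(6\beta+d)}\}$. For all sufficiently large $n$, uniformly in $\omega\ge0$,*
$$\varepsilon_n(\omega)/\log n\ \lesssim\ \mathcal R_n(\omega)\ \lesssim\ \varepsilon_n(\omega).$$

The proof is in Appendix A.4. For one asymmetric mixture, Feller et al. found that an unknown variance leaves the rate unchanged. Here a discrepancy of order $\varepsilon_n^2$ is harmless, but any fixed $\omega>0$ removes the whole polynomial gain from averaging.

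## 3 An optimal estimator: Ratios of mixture moments

Given $X$, the control outcome has variance $\sigma^2+a\Delta^2$ and third central moment $as\Delta^3$. We use these to solve the linear equation $\Delta^2\cdot\Delta=\Delta^3$ locally.

There are three tuning parameters: an accuracy $\varepsilon\le1$, a degree $K\ge1$, and a grid of $J$ equal cubes. Put $N=n/J$.

We describe the estimator using a fixed number of independent samples with $\mathrm{Poisson}(n)$ sizes. A sample of size $Cn$ supplies these except with exponentially small probability, so this changes only constants. For a sample of mean size $n'$, write
$$\hat{\mathbb E}Z=\frac1{n'}\sum_iZ_i,\qquad\hat{\mathbb E}_QZ=J\,\hat{\mathbb E}[1\{X\in Q\}Z].$$

### 3.1 Local moments

Obtain preliminary fits $\hat\pi\in[\kappa,1-\kappa]$, $\hat m\in[-L,L]$ and $\hat\sigma^2$ as in Lemma A.3. Let $\hat a=\hat\pi(1-\hat\pi)$, $\hat s=1-2\hat\pi$ and $R=Y-\hat m(X)$. Our proxies for $\Delta^2$ and $\Delta^3$ are
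$$V=2(1-T)\frac{R^2-\hat\sigma^2}{\hat a(X)},\qquad W=2(1-T)\frac{R^3-3\hat\sigma^2R}{\hat a(X)\hat s(X)}.$$

In each cell $Q$, let $t_Q$ be a median of $|\hat s|$ under Lebesgue measure, and discard the cell if $t_Q<\varepsilon$. For a retained cell, put
$$A=\{x\in Q:|\hat s(x)|\ge t_Q\},\qquad\varepsilon_Q=\varepsilon/\sqrt{t_Q},\qquad\lambda=K\varepsilon_Q.$$
Let $\phi$ be a vector of polynomials forming a basis for total degree at most $\ell=\lfloor\beta\rfloor$, orthonormal for $\langle\cdot\rangle_Q$. From independent samples compute
$$\hat\alpha=\hat{\mathbb E}_Q[\hat a\phi],\qquad\hat b=\hat{\mathbb E}_Q[1_AW\phi],\qquad\hat G_j=\hat{\mathbb E}_Q[1_AV\phi\phi^\top],\quad0\le j<K.$$
The samples for $\hat G_1,\dots,\hat G_{K-1}$ have mean size $n/K$, and the others have mean size $n$.

### 3.2 Inverting the second moment

Let $\tilde G$ be the Frobenius projection of $\hat G_0$ onto $\{B:0\preceq B\preceq C_GI\}$, for a large constant $C_G$. Put $M=(\tilde G+\lambda^2I)^{-1}$. With $\mathcal T_K$ the Chebyshev polynomial, define
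$$F(y)=\frac{1-\mathcal T_K(1-2y)}{2K^2y},\qquad q(y)=\frac{1-(1-y)F(y)}{y}=\sum_{k=0}^{K-1}q_ky^k.$$
The estimator of $\psi$ is
$$\hat\psi=\frac1J\sum_{Q\text{ retained}}\hat\alpha^\top\hat H\hat b,\qquad\hat H=\sum_{k=0}^{K-1}q_k\,(M\hat G_1)\cdots(M\hat G_k)\,M.\tag{3.1}$$
In (2.1), we use $\hat\psi$, $\hat{\mathbb E}[DY]$, $\hat{\mathbb E}[\hat\pi\hat m]$ and the denominator $\max(2\hat{\mathbb E}D,\kappa)$. We truncate the result to $[-2L,2L]$.

The smooth regime uses $K=1$, so that $\hat H=M$ and (3.1) averages ridge-regularized moment ratios. The rough regime uses $K\asymp\log n$. In expectation, $\hat H$ then acts like a ridge inverse with penalty $\lambda^2/K^2$, although only $\lambda^2$ has to exceed the noise in $\hat G_0$.

## 4 Application to multi-site trials

Now let $X$ label one of $J$ sites, each with probability between $\kappa/J$ and $1/(\kappa J)$. Each site has its own proportion in $[\kappa,1-\kappa]$ and four means in $[-L,L]$, with no relation across sites. The variance $\sigma^2\le L$ is common. For each $t>0$, at most a fraction $Lt$ of the sites have $|1-2\pi|\le t$. Let $\mathcal R_{n,J}$ be the minimax risk for $\mathrm{ITT}_{\mathrm c}$.

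**Theorem 4.1.** *For all sufficiently large $n$, uniformly over $J\ge1$ with $N=n/J\ge(\log n)^{10}$,*
$$\mathcal R_{n,J}\ \asymp\ n^{-1/6}+\frac{N^{-1/4}}{\log^{3/4}(e+J/\sqrt N)}.$$

For $J\le\sqrt N$, arbitrary differences between sites cost nothing in rate. For larger $J$, precision is governed almost entirely by site size.

A natural alternative is to fit each site as well as possible and average the fits. The next result, a bias–variance argument in the manner of Liu and Brown (1993), shows why this fails.

**Proposition 4.2.** *Consider $N$ control outcomes from one site, with known $\pi$, $m=0$ and $\sigma=1$. Suppose an estimator of $\Delta$ has variance at most $\varsigma^2$ whenever $|\Delta|\le1$. Then at some $|\Delta|\le1$ its absolute bias is at least*
$$c\min\{N^{-1/6},\ N^{-1/4}\varsigma^{-1/2}\}.$$

In particular, an estimator with worst-case root mean squared error $O(N^{-1/6})$ has bias of order $N^{-1/6}$ at some gap. If all sites share that gap, the average of the site estimates keeps this bias for every $J$. Both results are proved in Appendix A.5.

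## 5 Discussion

Local sign errors need not carry over to the average principal effect. Under a common variance, the average can be estimated on a scale at which no local sign can be recovered. This requires local estimates that are individually very noisy, and it depends on accurate knowledge of the within-component variance. Even then, the worst-case rate never improves on $n^{-1/6}$.

Several questions remain. Our bounds leave a logarithmic gap in Theorem 2.2, and in Theorem 2.1(b) when $p=\infty$. We do not determine the rate for stratum-specific variances, or for a constant control variance unrelated to the treatment variance. Finally, the tuning uses $\beta$ and the model constants, and we have not studied performance at the sample sizes of particular trials.

## References

Aragam, B. and Yang, R. (2023). Uniform consistency in nonparametric mixture models. *Ann. Statist.* 51.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

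Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.

Chen, X., Harhay, M. O., Tong, G. and Li, F. (2024). A Bayesian machine learning approach for estimating heterogeneous survivor causal effects. *Ann. Appl. Stat.* 18.

DeVore, R. A. and Popov, V. A. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* 305.

Feller, A., Greif, E., Ho, N., Miratrix, L. and Pillai, N. (2019). Weak separation in mixture models and implications for principal stratification. arXiv:1602.06595.

Frangakis, C. E. and Rubin, D. B. (2002). Principal stratification in causal inference. *Biometrics* 58.

Geary, R. C. (1942). Inherent relations between random variables. *Proc. Roy. Irish Acad. A* 47.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* 177.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

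Hirano, K., Imbens, G. W., Rubin, D. B. and Zhou, X.-H. (2000). Assessing the effect of an influenza vaccine in an encouragement design. *Biostatistics* 1.

Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. *J. Amer. Statist. Assoc.* 108.

Hundrieser, S., Manole, T., Litskevich, D. and Munk, A. (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.

Imbens, G. W. and Rubin, D. B. (1997). Bayesian inference for causal effects in randomized experiments with noncompliance. *Ann. Statist.* 25.

Jiang, Z. and Ding, P. (2021). Identification of causal effects within principal strata using auxiliary variables. *Statist. Sci.* 36.

Jiang, Z., Yang, S. and Ding, P. (2022). Multiply robust estimation of causal effects under principal ignorability. *J. R. Stat. Soc. B* 84.

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

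Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Liu, R. C. and Brown, L. D. (1993). Nonexistence of informative unbiased estimators in singular problems. *Ann. Statist.* 21.

Manole, T. and Ho, N. (2020). Uniform convergence rates for maximum likelihood estimation under two-component Gaussian mixture models. arXiv:2006.00704.

Nguyen, H., Le, D., Rinaldo, A. and Ho, N. (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

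Zhang, J. L., Rubin, D. B. and Mealli, F. (2009). Likelihood-based analysis of causal effects of job-training programs using principal stratification. *J. Amer. Statist. Assoc.* 104.

---

# Supplementary materials

## A Proofs

### A.1 Preliminary results

For upper bounds we may assume $p<\infty$, since $\mathcal B_\infty^\beta\subset\mathcal B_p^\beta$. We use two standard facts.

**Approximation.** Let $g\in\mathcal B_p^\beta$, and let $P$ be its cellwise $L^2$ projection onto polynomials of degree at most $\lfloor\beta\rfloor$, on a grid of side $h$. Whitney's inequality (see DeVore and Popov, 1988) gives
$$\|g-P\|_p\lesssim h^\beta.\tag{A.1}$$
Also $\|P\|_\infty\lesssim1$. Hence products of two such functions are approximated to order $h^\beta$ by piecewise polynomials of degree $2\lfloor\beta\rfloor$.

**Poisson sums.** Sums over different cells are independent. For a sample of mean size $n'$, the $j$th cumulant of $\hat{\mathbb E}_QZ$ is $n'(J/n')^j\mathbb E[1_QZ^j]$. Suppose $n'=n$, $N\ge1$, and $Z$ has bounded conditional moments of each order given $X$. Then the centered sum has $L^k$ norm $O_k(N^{-1/2})$ for every $k$. If $Z$ is also uniformly conditionally sub-exponential, Bernstein's argument gives
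$$\mathbb P\big(|\hat{\mathbb E}_QZ-\mathbb E\hat{\mathbb E}_QZ|>y\big)\le2e^{-cNy^2}\quad\text{for }0<y\le C,\tag{A.2}$$
where $C$ is arbitrary and $c$ depends on it.

**Lemma A.1.** *If $P_1,P_2$ are polynomials of bounded degree and $A$ fills at least half of $Q$, then $\langle1_AP_1^2P_2^2\rangle_Q\gtrsim\|P_1\|_{2,Q}^2\|P_2\|_{2,Q}^2$.*

*Proof.* Rescale to the unit cube and to unit norms. The infimum of the left side over $A$ is continuous in the coefficients. It is positive because the zero set of $P_1P_2$ is null. Compactness finishes the proof. ∎

**Lemma A.2.** *Let $Z$ have bounded conditional moments of each order, and let $g=\mathbb E[Z\mid X]$ take values in a known bounded interval. For each fixed degree there is an estimator $\hat g$ with values in that interval such that, on each cell and for every polynomial $P$ of that degree,*
$$|\hat g-g|\le|g-P|+C\|g-P\|_{1,Q}+\Xi_Q,\qquad(\mathbb E\,\Xi_Q^k)^{1/k}\lesssim_kN^{-1/2}.$$

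*Proof.* Let $\phi$ be an orthonormal basis of that degree. Put $\Sigma=\langle f\phi\phi^\top\rangle_Q\succeq\kappa I$ and $\theta^*=\Sigma^{-1}\langle fg\phi\rangle_Q$. Then $|\theta^*|\lesssim1$ and $|\phi^\top\theta^*-P|\lesssim\|g-P\|_{1,Q}$ on $Q$.

Let $\hat\Sigma=\hat{\mathbb E}_Q[\phi\phi^\top]$. Set $\hat\theta=\hat\Sigma^{-1}\hat{\mathbb E}_Q[Z\phi]$ if $\hat\Sigma\succeq\kappa I/2$, and $\hat\theta=0$ otherwise. In both cases,
$$|\hat\theta-\theta^*|\lesssim\|\hat\Sigma-\Sigma\|+|\hat{\mathbb E}_Q[Z\phi]-\langle fg\phi\rangle_Q|.$$
Truncate $\phi^\top\hat\theta$ to the interval and apply the moment bound for Poisson sums. ∎

**Lemma A.3.** *Let $\varepsilon_n\lesssim\varepsilon\le1$. There are preliminary fits such that, with probability $1-O(\varepsilon)$, the function $\bar e=|\hat m-m|+|\hat\pi-\pi|$ satisfies*
$$\|\bar e\|_p\le\varepsilon^{1+1/p},\tag{A.3}$$
*and, provided $\varepsilon^2\ge2\omega$,*
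$$0\le\zeta(x):=\sigma_0^2(x)-\hat\sigma^2\le2\varepsilon^2\quad\text{for all }x.\tag{A.4}$$
*In the common variance setting, $\sigma_0^2=\sigma^2$ and $\omega=0$.*

*Proof.* Apply Lemma A.2 to $Z=2D$, $2(1-T)Y$ and $2DY$, whose regressions are $\pi$, $m$ and $\pi\mu_{\mathrm c1}$. Use degree $2\ell$ and a grid of side of order $n^{-1/(2\beta+d)}$. Divide the third fit by $\hat\pi$ to obtain $\hat\mu_{\mathrm c1}$. By (A.1), the $L^p$ errors are $O(\eta)$ in every moment, where $\eta=n^{-\beta/(2\beta+d)}$.

On a new sample, put
$$\bar\sigma^2=\frac{\hat{\mathbb E}[D(Y-\hat\mu_{\mathrm c1}(X))^2]}{\max(\hat{\mathbb E}D,\kappa/2)},\qquad\hat\sigma^2=\bar\sigma^2-\varepsilon^2.$$
The error of $\bar\sigma^2$ is $O(\eta^2+n^{-1/2})$ in every moment. Condition (A.4) holds when this error is at most $\varepsilon^2/2$.

By Markov's inequality with a high moment, it suffices that $\eta/\varepsilon^{1+1/p}$ and $n^{-1/2}/\varepsilon^2$ be $O(n^{-c})$. The second follows from $\varepsilon\gtrsim n^{-1/6}$. For the first, $p\ge4$ and $p>d/\beta$ imply $p>1+d/(2\beta)$. This is equivalent to
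$$\Big(1+\frac1p\Big)\frac{\beta}{4\beta+d}<\frac{\beta}{2\beta+d}.\qquad∎$$

### A.2 Proof of Theorem 2.1: upper bounds

Condition on preliminary fits satisfying (A.3) and (A.4). The following bound is the main step.

**Proposition A.4.** *Let $P$ be the cellwise projection of $\Delta$ onto degree $\ell$. Suppose that $N\ge1$, $\|\Delta-P\|_p\lesssim\varepsilon$, and $N\varepsilon^4K^3\ge C_0$ for a sufficiently large constant $C_0$. Then*
$$\mathbb E|\hat\psi-\psi|\lesssim\varepsilon+C^KJ^{-1/2}.$$

*Proof.* Write $\operatorname{avg}$ for $J^{-1}$ times the sum over retained cells.

**Step 1 - Cells near the symmetric case.** For $t\ge\varepsilon$, conditions (A3) and (A.3) give
$$\operatorname{vol}\{|\hat s|\le t\}\le2Lt+(2\varepsilon^{1+1/p}/t)^p\lesssim t.$$
A cell with $t_Q\le t$ has at least half its volume in this set. Such cells therefore form a fraction $O(t)$ of all cells. In particular, a fraction $O(\varepsilon)$ is discarded. Summing over dyadic ranges of $t_Q$,
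$$\operatorname{avg}t_Q^{-k}\lesssim1\quad(0<k<1),\qquad\operatorname{avg}t_Q^{-k}\lesssim\varepsilon^{1-k}\quad(k>1).\tag{A.5}$$
For each cell put
$$t=t_Q,\qquad\delta=\|\bar e\|_{p,Q},\qquad r=\varepsilon+\delta+\|\Delta-P\|_{p,Q}\lesssim1.$$
Our hypotheses, and Hölder's inequality with $k=p/(p-1)$ in (A.5), give
$$\operatorname{avg}r^p\lesssim\varepsilon^p,\qquad\operatorname{avg}(\delta/t)\lesssim\varepsilon^{1+1/p}\varepsilon^{-1/p}=\varepsilon.\tag{A.6}$$

**Step 2 - The local linear system.** Let $e_m=m-\hat m$. Expanding $R^2$ and $R^3$ shows that the conditional means of $V$ and $W$ given $X$ are
$$v=\frac{a\Delta^2+e_m^2+\zeta}{\hat a},\qquad w=\frac{as\Delta^3+3e_m(a\Delta^2+\zeta)+e_m^3}{\hat a\hat s}.$$
Only the first three error moments enter these formulas. They imply
$$w-\Delta v=\frac{a\Delta^3(s-\hat s)+e_m(3a\Delta^2+3\zeta+e_m^2)}{\hat a\hat s}-\frac{\Delta(e_m^2+\zeta)}{\hat a}.$$
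Hence, on $A$,
$$\Delta^2\lesssim v\lesssim\Delta^2+\bar e^2+\varepsilon^2,\qquad|w-\Delta v|\lesssim\frac{\bar e}{t}(\Delta^2+\bar e^2+\varepsilon^2)+|\Delta|(\bar e^2+\varepsilon^2).\tag{A.7}$$

The means of $\hat\alpha$, $\hat b$ and $\hat G_j$ are
$$\alpha=\langle\hat af\phi\rangle_Q,\qquad b=\langle1_Awf\phi\rangle_Q,\qquad G=\langle1_Avf\phi\phi^\top\rangle_Q.$$
Since $v$ is nonnegative and bounded, $0\preceq G\preceq C_GI$. Let $g$ be the smallest eigenvalue of $G$. Write $P=\phi^\top\theta$ and $\tau=|\theta|\le2L$, so that $|P|\lesssim\tau$ on $Q$.

Lemma A.1 and the inequality $\Delta^2\ge P^2/2-(\Delta-P)^2$ give $g\ge c\tau^2-Cr^2$. Also $\|G\|\lesssim\tau^2+r^2$. Next write $w-Pv=(w-\Delta v)+(\Delta-P)v$. By (A.7) and Hölder's inequality,
$$|b-G\theta|\lesssim(\tau^2+r^2)(r+\delta/t).$$
Together these yield
$$\tau^2+\|G\|\lesssim g+r^2,\qquad|b-G\theta|\lesssim(g+r^2)(r+\delta/t).\tag{A.8}$$

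**Step 3 - The approximate inverse.** Let $H=\mathbb E\hat H$ and $\Gamma=(\|G\|+\lambda^2)/(g+\lambda^2)$. We claim that
$$\|H\|\lesssim\frac1{g+\varepsilon_Q^2},\qquad\|I-HG\|\lesssim\frac{\sqrt\Gamma\,\varepsilon_Q^2}{g+\varepsilon_Q^2},\qquad\mathbb E\|\hat H\|^2\le\frac{C^K}{(g+\lambda^2)^2}.\tag{A.9}$$

We first bound the polynomials. We have $F(\sin^2\vartheta)=\sin^2(K\vartheta)/(K^2\sin^2\vartheta)$. So on $[0,1]$,
$$0\le F(y)\le\min\{1,(K^2y)^{-1}\},\qquad0\le q(y)\le\min\{2K^2,y^{-1}\}.$$
The bound $2K^2$ is Markov's derivative inequality applied to $(1-y)F(y)$. The absolute coefficients of $\mathcal T_K(1-2y)$ sum to $\mathcal T_K(3)\le6^K$. Hence those of $F$, and those of $q$, also sum to at most $6^K$.

Put $u=\|\tilde G-G\|_F/\lambda^2$. The numerator is bounded by a constant and by $\|\hat G_0-G\|_F$. Since $N\lambda^4\ge C_0K$, (A.2) gives
$$\mathbb P(u>y)\lesssim e^{-cC_0Ky^2}\quad\text{for all }y>0.$$
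For $y\ge1$ we have $6^K(1+y)^{2K+2}\le e^{6Ky^2}$. So for $C_0$ large,
$$\mathbb E\big[6^K(1+u)^{2K+2}1\{u>1\}\big]\lesssim e^{-K}.\tag{A.10}$$

Let $S=M^{1/2}GM^{1/2}$. By independence of the $\hat G_j$,
$$H_M:=\mathbb E[\hat H\mid M]=M^{1/2}q(S)M^{1/2},\qquad I-H_MG=M^{1/2}(I-S)F(S)M^{-1/2}.$$
Each of $M^{-1}$ and $G+\lambda^2I$ is at most $1+u$ times the other, and $\|M^{-1}-G\|\le(1+u)\lambda^2$. Therefore
$$\|M\|\le\frac{1+u}{g+\lambda^2},\quad\|M\|\|M^{-1}\|\le(1+u)^2\Gamma,\quad\|S\|\le1+u,\quad\|I-S\|\le\frac{(1+u)^2\lambda^2}{g+\lambda^2}.$$

If $u\le1$, then $G\preceq M^{-1}\preceq G+2\lambda^2I$. The spectrum of $S$ then lies in $[g/(g+2\lambda^2),1]$. The bounds on $q$ and $F$, with $\lambda=K\varepsilon_Q$, give
$$\|H_M\|\le4\min\{\varepsilon_Q^{-2},g^{-1}\},\qquad\|I-H_MG\|\le2\sqrt\Gamma\min\{1,2\varepsilon_Q^2/g\}.$$
If $u>1$, the coefficient bounds give
$$\|H_M\|\le\frac{6^K(1+u)^K}{g+\lambda^2},\qquad\|I-H_MG\|\le6^K(1+u)^{K+2}\frac{\sqrt\Gamma K^2\varepsilon_Q^2}{g+\lambda^2}.$$
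Taking expectations with (A.10), and using $K^2e^{-K}\lesssim1$, proves the first two claims.

For the third, note that $\mathbb E\|\hat G_j-G\|_F^2\lesssim K/N\lesssim\lambda^4$ and $\|M\|\le\lambda^{-2}$. Given $M$, the matrices $M^{1/2}\hat G_jM^{1/2}$, $j\ge1$, are independent with root mean square norm at most $C+u$. Hence
$$\mathbb E[\|\hat H\|^2\mid M]^{1/2}\le6^K(C+u)^{K-1}\|M\|,$$
and (A.10) completes the proof of (A.9).

**Step 4 - Bias.** Decompose
$$Hb-\theta=H(b-G\theta)-(I-HG)\theta.$$
We use $\delta\le r$, $\varepsilon\le r$ and $\varepsilon\le t\le1$. By (A.8) and (A.9),
$$|H(b-G\theta)|\lesssim\Big(1+\frac{r^2t}{\varepsilon^2}\Big)\Big(r+\frac\delta t\Big)\lesssim\frac\delta t+\frac{r^3}{\varepsilon^2}.$$
By (A.8), $\sqrt\Gamma\lesssim1+r/\varepsilon_Q$ and $\tau\lesssim\sqrt g+r$. Thus
$$|(I-HG)\theta|\lesssim(1+r/\varepsilon_Q)(\varepsilon_Q+r)\lesssim\varepsilon_Q+r^3/\varepsilon^2.$$
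Also $|\alpha|\lesssim1$ and $|\alpha^\top\theta-\langle a\Delta f\rangle_Q|\lesssim r$. The discarded cells contribute $O(\varepsilon)$ to $\psi$. So (A.5) and (A.6) give
$$|\mathbb E\hat\psi-\psi|\lesssim\varepsilon+\operatorname{avg}\big(\varepsilon t^{-1/2}+\delta/t+r^3/\varepsilon^2\big)\lesssim\varepsilon.$$

**Step 5 - Variance.** We have $\mathbb E|\hat\alpha|^2\lesssim1$ and $\mathbb E|\hat b|^2\lesssim|b|^2+1/(Nt^2)$. The choice of $\lambda$ gives $Nt^2\lambda^4=N\varepsilon^4K^4\ge C_0$. By (A.8),
$$\frac{|b|}{g+\lambda^2}\lesssim\Big(1+\frac{r^2t}{\varepsilon^2}\Big)\Big(1+\frac\delta t\Big)\lesssim\frac{r^2}{\varepsilon^2}.$$
Independence and (A.9) now give $\mathbb E(\hat\alpha^\top\hat H\hat b)^2\lesssim C^Kr^4/\varepsilon^4$. The cells are independent and $p\ge4$, so $\operatorname{Var}\hat\psi\lesssim C^K/J$. ∎

It remains to choose the tuning parameters. Take $\varepsilon=C_1\varepsilon_n$ with $C_1$ large.

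**Case a: $\beta\ge d/2$.** Take $K=1$ and $J\asymp n^{1/3}$. Then $\|\Delta-P\|_p\lesssim J^{-\beta/d}\le J^{-1/2}\lesssim\varepsilon$, and $N\varepsilon^4\asymp C_1^4$.

**Case b: $\beta<d/2$.** Take $K=\lceil c\log n\rceil$ and $J\asymp\varepsilon_n^{-d/\beta}$. Then $\|\Delta-P\|_p\lesssim\varepsilon_n$ and $N\varepsilon^4K^3\asymp c^3C_1^4$. Since $d/(2\beta)>1$, a small enough $c$ makes $C^KJ^{-1/2}\lesssim\varepsilon_n$. Choose $C_1$ after $c$.

In both cases Proposition A.4 gives error $O(\varepsilon_n)$ for $\psi$. The other terms of (2.1) have error $O(\varepsilon+n^{-1/2})$. Because the final estimate is truncated, failure of (A.3) or (A.4) contributes $O(\varepsilon)$. ∎

### A.3 Proof of Theorem 2.1: lower bounds

Fix a smooth admissible $\pi$, for example $\pi=1/4$. Consider the submodel
$$f=1,\quad\sigma=1,\quad\mu_{\mathrm c1}=\mu_{\mathrm n1}=0,\quad\mu_{\mathrm c0}=(1-\pi)\Delta,\quad\mu_{\mathrm n0}=-\pi\Delta.$$
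Then $\mathrm{ITT}_{\mathrm c}=-\int a\Delta/\int\pi$, and only the control outcomes depend on $\Delta$.

Let $\tilde U=1\{U=\mathrm c\}-\pi(X)$ and $\gamma_j=\mathbb E[\tilde U^j\mid X]$, so that $\gamma_1=0$ and $|\gamma_j|\le1$. At a fixed $x$, the control density relative to $\mathcal N(0,1)$ is
$$l_\Delta(y)=\mathbb E\exp(y\tilde U\Delta-\tilde U^2\Delta^2/2).$$
Write $\mathbb E_0$ for expectation under $\Delta=0$. Jensen's inequality and Gaussian integration give
$$l_\Delta\ge e^{-\Delta^2/8},\qquad\mathbb E_0[l_\Delta l_{\Delta'}]=\sum_{j\ge0}\frac{\gamma_j^2}{j!}(\Delta\Delta')^j.\tag{A.11}$$

**Step 1 - One sign flip.** For $|\xi|\le1$, (A.11) gives
$$\chi^2(l_{-\xi}\,\|\,l_\xi)\lesssim\sum_{j\ge3\text{ odd}}\frac{\xi^{2j}}{j!}\lesssim\xi^6.\tag{A.12}$$
Le Cam's two-point argument with $\Delta\equiv\pm cn^{-1/6}$ yields $\mathcal R_n\gtrsim n^{-1/6}$. This is the construction of Feller et al., and it proves the lower bound in (a).

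**Step 2 - A prior whose sign is hidden.** For each $K\ge1$ we construct a probability measure $\nu$ on $[-1,1]$ with
$$\nu\{0\}\ge\tfrac12,\qquad\int u\,d\nu=\frac{c_1}K,\qquad\int u^j\,d\nu=0\ \ (3\le j\le K,\ j\text{ odd}),\qquad\int|u|^k\,d\nu\lesssim_kK^{-k}.\tag{A.13}$$

Fix a smooth, even, compactly supported function $\Upsilon$ equal to 1 on $[-1,1]$. Put
$$\Psi(\vartheta)=\sum_{j\ge1}j\,\Upsilon(j/K)\sin j\vartheta.$$
Poisson summation gives $|\Psi(\vartheta)|\lesssim_kK^2(1+K|\vartheta|)^{-k}$ for every $k$, where $|\vartheta|$ is distance to zero on the circle. For $\vartheta$ uniform on the circle, it follows that $\mathbb E[|\vartheta|^k|\Psi|]\lesssim_kK^{1-k}$ for $k\ge0$.

Let $P$ be an odd polynomial of degree at most $K$. Then $P(\sin\vartheta)=\sum_{j\le K}p_j\sin j\vartheta$ for some coefficients $p_j$. Since $|\Psi|$ is even, the positive part $\Psi_+$ satisfies
$$\mathbb E[4\Psi_+(\vartheta)P(\sin\vartheta)]=\mathbb E[2\Psi(\vartheta)P(\sin\vartheta)]=\sum_jjp_j=P'(0).$$
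Weight the uniform measure by $4c_1\Psi_+/K$. For a small constant $c_1$, the total mass is at most $1/2$. Take its image under $\vartheta\mapsto\sin\vartheta$ and put the remaining mass at zero. This measure satisfies (A.13).

**Step 3 - Distance between the two experiments.** Take a grid of $J$ cells of side $h$. Let $B_Q$ be the rescaling to $Q$ of a fixed nonzero smooth bump with values in $[0,1]$, supported inside the unit cube. For an amplitude $\lambda$ with $z:=e\lambda^2\le1$, define two priors by
$$\Delta=\pm\lambda\sum_Qu_QB_Q,\qquad u_Q\overset{\text{iid}}\sim\nu.$$
Give the statistician a $\mathrm{Poisson}(2n)$ sample. It contains at least $n$ observations with probability tending to one. The cells are independent, and each has $\mathrm{Poisson}(N)$ controls.

Let $\Lambda_\xi$ be the likelihood ratio in $Q$ of $\Delta=\xi B_Q$ against $\Delta=0$. By (A.11),
$$\mathbb E_0[\Lambda_\xi\Lambda_{\xi'}]=e^{N\Phi(\xi\xi')},\qquad\Phi(y)=\sum_{j\ge2}\frac{\langle\gamma_j^2B_Q^{2j}\rangle_Q}{j!}\,y^j.$$
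Write $e^{N\Phi(y)}=\sum_jA_jy^j$, so that $A_j\ge0$ and $A_1=0$. The two mixed likelihood ratios $\int\Lambda_{\pm\lambda u}\,d\nu$ are at least $1/2$. By (A.13), their chi-square divergence therefore satisfies
$$\chi_Q^2\le8\sum_{j\text{ odd}}A_j\lambda^{2j}\Big(\int u^jd\nu\Big)^2\le8e^{-K}\sum_{j\text{ odd}}A_jz^j.\tag{A.14}$$

Split $\Phi$ into its even and odd parts. The last sum equals $e^{N\Phi_{\rm even}(z)}\sinh(N\Phi_{\rm odd}(z))$. Since $\Phi(z)\le z^2$ and $\Phi_{\rm odd}(z)\le z^3$, it is at most $Nz^3e^{Nz^2}$.

Now choose
$$K=\big\lceil C_2\log(e+J/\sqrt N)\big\rceil,\qquad e^2N\lambda^4\le K/2.\tag{A.15}$$
Then $\sum_Q\chi_Q^2\lesssim JN^{-1/2}e^{-K/4}$, which is at most $1/100$ for $C_2$ large. By Pinsker's inequality, the two marginal laws of the data are within $1/10$ in total variation.

**Step 4 - Separation and smoothness.** Under the two priors, $\int a\Delta$ has means of opposite signs and magnitude of order $\lambda/K$. Its standard deviation is $O(\lambda/(K\sqrt J))$. For large $J$, with probability at least $0.95$, it has the sign of its mean and magnitude at least $c\lambda/K$.

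Let $\bar u=(J^{-1}\sum_Q|u_Q|^p)^{1/p}$, or the maximum if $p=\infty$. The two control means have $L^p$ norm $O(\lambda\bar u)$. Their derivatives of order $\ell+1$ have $L^p$ norm $O(\lambda\bar uh^{-\ell-1})$. Their finite differences with step $y$ thus have norm at most
$$C\lambda\bar u\min\{1,(|y|/h)^{\ell+1}\}\le C\lambda\bar u\,h^{-\beta}|y|^\beta.$$
For $p<\infty$, (A.13) and Markov's inequality give $\bar u\le C/K$ with probability at least $0.95$. On this event, (A2) holds provided $\lambda/K\le ch^\beta$. For any $p$, (A2) holds surely provided $\lambda\le ch^\beta$.

Use the sign of an estimator to test between the priors. By Step 3, the two error probabilities sum to at least $0.9$. The exceptional events account for at most $0.2+o(1)$. Hence, at some admissible parameter, the estimation error exceeds $c\lambda/K$ with probability at least $0.3$. Thus
$$\mathcal R_n\gtrsim\lambda/K.\tag{A.16}$$

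Let $\beta<d/2$. For $p<\infty$, take $h\asymp(n\log^3n)^{-1/(4\beta+d)}$ and $\lambda=cKh^\beta$. Then $J/\sqrt N$ grows polynomially, so $K\asymp\log n$. Also $\lambda\to0$ and $N\lambda^4\asymp c^4K$. So (A.15) holds for small $c$, and (A.16) gives $\mathcal R_n\gtrsim\varepsilon_n$.

For $p=\infty$, take $h\asymp n^{-1/(4\beta+d)}$ and $\lambda=ch^\beta$. This gives $\mathcal R_n\gtrsim\varepsilon_n/\log n$. ∎

**The benchmark in Section 2.2.** Take $h\asymp n^{-1/(6\beta+d)}$ and $\Delta=ch^\beta\sum_Q\pm B_Q$. By (A.12), changing one sign has Kullback–Leibler divergence $O(c^6)$. Assouad's lemma gives $L^1$ risk at least of order $h^\beta$ for $\Delta$.

### A.4 Proof of Theorem 2.2

#### A.4.1 Proof for upper bounds

If $\sqrt\omega\le n^{-\beta/(6\beta+d)}$, apply Lemma A.3 and Proposition A.4 with $\varepsilon=C_1(\varepsilon_n+\sqrt\omega)$, keeping $J$ and $K$ from Appendix A.2.

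It remains to attain $\varepsilon=n^{-\beta/(6\beta+d)}$ for arbitrary $\omega$. Take $J\asymp\varepsilon^{-d/\beta}$, so that $N^{-1/2}\asymp\varepsilon^3$. Condition on (A.3). Keep the definitions of $A,t,\delta,r,P,\tau$ from Appendix A.2. Its Step 1 applies unchanged.

**Step 1 - A proxy for $\Delta^3$.** Apply Lemma A.2 with degree $\lfloor2\beta\rfloor$ to $Z=2(1-T)R^2$. Its regression is $m_2=e_m^2+a\Delta^2+\sigma_0^2$. Comparing with the projection $P_\sigma$ of $\sigma_0^2$ gives
$$\|\hat m_2-m_2\|_{p/2,Q}\lesssim\tau^2+\bar r^2,\qquad\bar r^2:=r^2+\|\sigma_0^2-P_\sigma\|_{p,Q}+\Xi_Q.$$
By (A.1) and (A.6), $\mathbb E\operatorname{avg}\bar r^2\lesssim\varepsilon^2$.

Define $W'$ as $W$, with $\hat m_2(X)$ in place of $\hat\sigma^2$. On a new sample its regression is
$$w'=\frac{as\Delta^3+3e_m(m_2-\hat m_2)-2e_m^3}{\hat a\hat s}.$$
On $A$ we have $|w'-\Delta^3|\lesssim\bar e\,(\Delta^2+|m_2-\hat m_2|+\bar e^2)/t$. Also $|\Delta^3-P^3|\lesssim|\Delta-P|(\Delta^2+P^2)$. Hölder's inequality gives
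$$\langle1_A|w'-P^3|\rangle_Q\lesssim(\tau^2+\bar r^2)(r+\delta/t).$$

**Step 2 - Taking the cube root.** Let $\bar\phi$ be an orthonormal basis of degree $3\ell$. Choose $\hat P$ to minimize $|\hat{\mathbb E}_Q[1_A(W'-P_1^3)\bar\phi]|$ over polynomials $P_1$ of degree at most $\ell$ with $\|P_1\|_{2,Q}\le2L$.

The vector in this criterion is affine in the bounded coefficients of $P_1^3$. It is therefore uniformly within $\Xi'_Q/t$ of its mean, where $\mathbb E\,\Xi'_Q\lesssim\varepsilon^3$. Lemma A.1 gives $\langle1_Af\bar\phi\bar\phi^\top\rangle_Q\succeq cI$. Comparing the criterion at $\hat P$ and at $P$ yields
$$\|\hat P^3-P^3\|_{2,Q}\lesssim\tau^2(r+\delta/t)+(\bar r^3+\Xi'_Q)/t.$$

Put $y=\|\hat P-P\|_{2,Q}$. We have $|\hat P^3-P^3|\ge|\hat P-P|(P^2+\hat P^2)/2$. By Lemma A.1, the left side of the last display is at least $cy(\tau^2+y^2)$. Hence
$$y\lesssim r+\delta/t+t^{-1/3}\big(\bar r+(\Xi'_Q)^{1/3}\big).$$
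By (A.5), (A.6) and Cauchy–Schwarz, $\mathbb E\operatorname{avg}y\lesssim\varepsilon$.

Let $\hat\Delta=\hat P$ on retained cells and $\hat\Delta=0$ elsewhere. Then $\mathbb E\|\hat\Delta-\Delta\|_1\lesssim\varepsilon$. On a new sample, $\hat{\mathbb E}[\hat a\hat\Delta]$ estimates $\psi$ with error $O(\varepsilon)$. Conclude through (2.1) as before.

#### A.4.2 Proof for lower bounds

The model contains that of Theorem 2.1, so $\mathcal R_n(\omega)\gtrsim\varepsilon_n/\log n$.

For the other term, repeat Appendix A.3 with $\sigma_0^2=1-a\Delta^2$. The density ratio $l_\Delta$ is still square integrable, since $\sigma_0^2\le1$. Its Hermite expansion gives the identity in (A.11), with $\gamma_j$ now defined by
$$\mathbb E[e^{y\tilde U}\mid X]\,e^{-ay^2/2}=\sum_j\gamma_jy^j/j!.$$
Here $\gamma_1=\gamma_2=0$. Cauchy's estimate on $|y|=\sqrt j$ gives
$$\gamma_j^2/j!\le j!\,j^{-j}e^{2\sqrt j+j/4}\le10^j.$$
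Hence $\Phi(z)\lesssim z^3$ for $0\le z\le1/20$.

Take
$$h\asymp n^{-1/(6\beta+d)},\qquad\lambda=c\min\{\sqrt\omega,h^\beta\},\qquad K=\lceil2\log n\rceil.$$
Then $N\Phi(e\lambda^2)\lesssim1$, and (A.14) gives $\sum_Q\chi_Q^2\lesssim Je^{-K}\to0$.

The smoothness calculation of Step 4 puts the means in $\mathcal B_p^\beta$. The same calculation with amplitude $\lambda^2\le c^2h^{2\beta}$ puts $\sigma_0^2$ in $\mathcal B_p^{2\beta}$. Also $|\sigma_0^2-1|\le\omega$. The testing argument for (A.16) gives $\mathcal R_n(\omega)\gtrsim\lambda/K$, as required. ∎

### A.5 Proofs for multi-site trials

**Proof of Theorem 4.1.** Identify the sites with $J$ equal intervals of $[0,1]$, and place each unit uniformly at random in its interval. Take $\ell=0$ and $p=4$. There is no approximation error.

*Preliminary fits.* Fit each site separately, so that $\eta=N^{-1/2}$ in the proof of Lemma A.3. Let $\varepsilon$ be of the order of the claimed rate. Then $\varepsilon\gtrsim n^{-1/6}$, and $N\ge(\log n)^{10}$ gives $\varepsilon\gtrsim N^{-13/40}$. Thus $\eta/\varepsilon^{5/4}$ and $n^{-1/2}/\varepsilon^2$ are $O(N^{-c})$. So (A.3) and (A.4) hold with probability $1-O(\varepsilon)$.

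*Upper bound.* If $J\le\sqrt N$, then $J\le n^{1/3}$ and the claimed rate is of order $n^{-1/6}$. Subdivide the intervals equally into a number of cells of order $n^{1/3}$. Apply Proposition A.4 on this grid with $K=1$ and $\varepsilon=C_1n^{-1/6}$.

If $y:=J/\sqrt N>1$, use the sites as cells, with
$$K=\lceil c\log(e+y)\rceil,\qquad\varepsilon=C_1(NK^3)^{-1/4}.$$
For small $c$,
$$C^KJ^{-1/2}\lesssim y^{1/4}J^{-1/2}=N^{-1/4}y^{-1/4}\lesssim\varepsilon.$$
Also $n^{-1/6}=N^{-1/4}y^{-1/6}\lesssim\varepsilon$, so $\varepsilon$ has the claimed order. Proposition A.4 and (2.1) give the bound.

*Lower bound.* Step 1 of Appendix A.3 gives $n^{-1/6}$, which suffices for $J\le\sqrt N$. For $J>\sqrt N$, use Steps 2–4 with $B_Q=1_Q$, with $K$ from (A.15), and with $\lambda=c(K/N)^{1/4}$. Here $J\to\infty$, $\lambda\to0$, and there is no smoothness constraint. The resulting bound is $\lambda/K\asymp N^{-1/4}K^{-3/4}$. ∎

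**Proof of Proposition 4.2.** Call the estimator $\tilde\Delta$, and let $0<\xi\le N^{-1/6}$. By (A.12), the chi-square divergence between the $N$-fold laws at $-\xi$ and $\xi$ is at most $(1+C\xi^6)^N-1\lesssim N\xi^6$. Cauchy–Schwarz gives
$$|\mathbb E_\xi\tilde\Delta-\mathbb E_{-\xi}\tilde\Delta|\le C\varsigma\sqrt N\,\xi^3.$$
For $\xi=c\min\{N^{-1/6},N^{-1/4}\varsigma^{-1/2}\}$ with $c$ small, the right side is at most $\xi$. The two parameters differ by $2\xi$, so the absolute bias at one of them is at least $\xi/2$. ∎
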